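\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mt}{\widetilde M}
\newcommand{\Dt}{\widetilde D}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Re-entrant stability and number of stable Nash equilibria in positively correlated random matrix games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the Nash equilibria of large Gaussian bi-matrix games which are stable under the two-population replicator dynamics, at equal co-operation pressures $u>0$ and payoff correlation $0\le\Gamma\le1$. The results are rigorous, and hold with probability tending to one as the number of strategies grows at fixed $u$ and $\Gamma$. Every stable equilibrium obeys a two-population form of May's bound on diversity. For small $\Gamma>0$ there is a second transition, far below the known instability at $u_c$. If $\e^{-(1-\epsilon)/\Gamma^2}\le u\le u_c-\epsilon$, all Nash equilibria are unstable and almost no trajectory converges. If $u\le\e^{-(1+\epsilon)/\Gamma^2}$, exponentially many are stable. For every fixed $\Gamma>0$ the entropy of stable equilibria is asymptotic to $16\Gamma(1+\Gamma)^{-3}u^2\ln(1/u)$ as $u\to0$. The prefactor is largest at $\Gamma=1/2$, and not in the fully symmetric game.
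\end{abstract}

\section{Introduction}

Replicator equations (RE) model large populations in which a strategy spreads at a rate set by its payoff. They are used to describe learning in games as well as ecological communities \cite{HS}. Their link to classical game theory is the Nash equilibrium (NE): a trajectory which starts with all strategies present can come to rest only at a NE. An equilibrium with an unstable direction, however, attracts almost no trajectories. Whether evolution can settle therefore depends on the stable equilibria, and not on the total number of NE.

For games with random payoffs, Diederich and Opper found that a single population loses stability when a self-interaction $u$, the co-operation pressure, is lowered \cite{OD}. Berg and Weigt computed the exponentially large number of NE of bi-matrix games \cite{BW}, and McLennan and Berg obtained its mean for independent payoffs \cite{MB}. Galla \cite{Galla} joined these two lines of work. For two populations with payoff correlation $\Gamma$ his calculations place the dynamical instability and the proliferation of NE at the same point, $u_c=(1+\Gamma)/(2\sqrt2)$. He argued that below $u_c$ the NE differ statistically from any stable attractors. Following \cite{OD}, he attributed the volatile motion seen for $\Gamma<1$ to a suppression of marginally stable fixed points. How many of the NE below $u_c$ are stable was left open.

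Later work has treated this question in related models. In Lotka--Volterra systems, replica calculations give equilibria which saturate May's stability bound \cite{May} for symmetric interactions \cite{BBC}, and only unstable uninvadable equilibria beyond the transition for uncorrelated ones \cite{Ros,LR}. Correlated interactions are discussed in \cite{Ros} at the annealed level. For isotropic Gaussian vector fields, Ben Arous, Fyodorov and Khoruzhenko found a transition in the mean number of stable equilibria \cite{BFK}. Lacroix-A-Chez-Toine, Le Doussal and Ros have recently computed its quenched counterpart with replicas, for equilibria with a sub-extensive number of unstable directions \cite{LLR}. We know of no published proof of such a transition, or of the growth rate of the number of stable equilibria, for typical samples of a non-symmetric replicator or Lotka--Volterra system.

In this paper we give such proofs for the model of \cite{Galla}, with equal co-operation pressures and $0\le\Gamma\le1$. We show that May's bound holds at all stable NE simultaneously. For small $\Gamma>0$ we find a phase with no stable NE at all, followed by a return of stability at $u=\exp[-(1+o(1))/\Gamma^2]$. For each $\Gamma>0$ we obtain the entropy of stable NE to leading order as $u\to0$. The absence of stable fixed points is thus confirmed at weak correlation and intermediate pressure, but it fails for every $\Gamma>0$ once the pressure is low. The precise statements are Theorems \ref{thm:may}--\ref{thm:entropy} in section \ref{sec:results}.

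Stability here refers to the full Jacobian of the RE. This matrix depends on the concentrations \cite{Stone}, and the surviving strategies are selected by the payoffs \cite{Baron}. Since there are exponentially many candidates, instability beyond May's bound must be proved up to events of super-exponentially small probability. This is done in section \ref{sec:dyn}. Section \ref{sec:ann} gives an upper bound on the number of stable NE, and section \ref{sec:quenched} a lower bound which matches it at low pressure.

\section{Model definitions}

Each of two populations has $N$ strategies, with concentrations $x_i,y_j\ge0$ and $\sum_ix_i=\sum_jy_j=N$. The pairs $(a_{ij},b_{ji})$ are independent centred Gaussian vectors with
\[
\E a_{ij}^2=\E b_{ji}^2=1/N,\qquad \E a_{ij}b_{ji}=\Gamma/N,\qquad 0\le\Gamma\le1 .
\]
With $w=2u>0$ the RE are
\begin{equation}\label{RE}
\dot x_i=x_i\,[-wx_i+(ay)_i-\kappa_x],\qquad \dot y_j=y_j\,[-wy_j+(bx)_j-\kappa_y],
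\end{equation}
where $\kappa_x,\kappa_y$ maintain the normalisation. A NE is a fixed point at which no absent strategy has a positive growth rate. Equivalently,
\begin{equation}\label{NE}
wx_i=\big((ay)_i-\kappa_x\big)_+,\qquad wy_j=\big((bx)_j-\kappa_y\big)_+ .
\end{equation}
We write $S,T$ for the supports of $x,y$, and put $\phi_x=|S|/N$ and $q_x=N^{-1}\sum_ix_i^2$, and similarly for $y$. The index $\alpha\in\{x,y\}$ denotes one population and $\alpha'$ the other. We abbreviate
\[
\ell=\ln(1/u),\qquad \gamma=\frac{\Gamma}{1+\Gamma},\qquad \phi_M=\frac{w^2}{(1+\Gamma)^2}.
\]
An event holds with high probability (whp) if its probability tends to one as $N\to\infty$ at fixed $u$ and $\Gamma$. Euclidean norms are written $|\cdot|$ and operator norms $\|\cdot\|$. Constants $c,C>0$ may change from line to line.

For given supports let $z=(x_S,y_T)$, $Z=\operatorname{diag}(z)$ and
\begin{equation}\label{M}
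M=\frac1w\begin{pmatrix}0&a_{ST}\\ b_{TS}&0\end{pmatrix}.
\end{equation}
Let $V=V_x\oplus V_y$ be the space of vectors which sum to zero in each population, and $\Pi$ the orthogonal projection onto it. On $V$ put $\Mt=\Pi M\Pi$ and $W=\Pi Z^{-1}\Pi$. If $\bar z$ is the barycentre of the face, a fixed point with these supports solves
\begin{equation}\label{face}
(1-\Mt)(z-\bar z)=\Pi M\bar z .
\end{equation}
Almost surely $1-\Mt$ is invertible, so there are finitely many NE. The payoffs of absent strategies are independent of $M$, so almost surely their growth rates at every NE are strictly negative. The remaining eigenvalues of the linearisation of (\ref{RE}) are those of $wJ$, where
\[
J=W^{-1}(\Mt-1).
\]
We call a NE \emph{stable} if all eigenvalues of $J$ have negative real part, and \emph{semi-stable} if none has positive real part. Stable NE are asymptotically stable, and Lyapunov stable NE are semi-stable. Our lower bounds count stable NE and our upper bounds semi-stable ones, so the results apply to all of these notions.

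\begin{lemma}\label{lem:apriori}
There is $C$, independent of $\Gamma$ and locally bounded in $u>0$, such that whp $\|a\|,\|b\|\le3$ and every NE has $1\le q_\alpha\le C$, $|\kappa_\alpha|\le C$ and $\phi_\alpha\ge1/q_\alpha$.
\end{lemma}

\begin{proof}
The standard Gaussian norm estimate and a union bound show that whp $\|a\|,\|b\|\le3$, and that all submatrices with at most $\epsilon N$ rows and columns have norm at most $\rho_\epsilon=C\sqrt{\epsilon\ln(\e/\epsilon)}$. Let $R^2=\max(q_x,q_y)$. Averaging (\ref{NE}) gives $-\kappa_\alpha\le w+3R$. In each population at most $\epsilon N$ concentrations exceed $1/\epsilon$, and the others contribute at most $1/\epsilon$ to $q_\alpha$. Applying (\ref{NE}) to the large ones gives
\[
wR\le(w+3)\epsilon^{-1/2}+\rho_\epsilon R+\sqrt\epsilon\,(w+3R).
\]
This bounds $R$ if $\epsilon$ is small. Finally $\kappa_\alpha\le3R^2$, and $\phi_\alpha q_\alpha\ge1$ by Cauchy--Schwarz.
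\end{proof}

We use two results of Bandeira, Boedihardjo and van Handel \cite[Theorems 2.1 and 2.8]{BBH}. Let $X=A_0+\sum_jg_jA_j$ be a self-adjoint $d\times d$ matrix, with independent standard Gaussians $g_j$. Suppose that the covariance matrix of its entries has norm at most $C_0/d$. Let $X_{\rm free}$ be obtained by replacing the $g_j$ by free semicircular elements. Then, with constants depending only on $C_0$:
\begin{itemize}
\item[(F1)] For fixed $\epsilon>0$ and large $d$, the spectrum of $X$ lies within $\epsilon$ of that of $X_{\rm free}$ with probability at least $1-\e^{-c\epsilon^2d}$.
\item[(F2)] For $\eta>0$ one has $\|\E(X-\ii\eta)^{-1}-\mathbf G\|\le Cd^{-1}\eta^{-5}$, where $\mathbf G$ is the partial trace of $(X_{\rm free}-\ii\eta)^{-1}$.
\end{itemize}
The matrix $\mathbf G$ is the unique solution with positive imaginary part of the Dyson equation $\mathbf G^{-1}=A_0-\ii\eta-\sum_jA_j\mathbf GA_j$ \cite{HRS}.

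\section{Dynamics: linear stability analysis}\label{sec:dyn}

The two-population form of May's bound is
\begin{equation}\label{may}
(1+\Gamma^2)\sqrt{\phi_x\phi_y}+\Gamma(\phi_x+\phi_y)\le w^2 .
\end{equation}
It implies $\sqrt{\phi_x\phi_y}\le\phi_M$. Constants in this section may depend on $u$ and $\Gamma$.

\begin{proposition}\label{prop:may}
For every $\epsilon>0$, whp every semi-stable NE satisfies (\ref{may}) with $w^2+\epsilon$ on the right-hand side, and has $|\det(1-\Mt)|\le\e^{\epsilon N}$.
\end{proposition}

\subsection{Reduction to fixed concentrations}

Fix $S,T$ of the sizes allowed by Lemma \ref{lem:apriori}. The right-hand side of (\ref{face}) is a Gaussian vector in $V$, independent of $\Mt$, with covariance at least $w^{-2}$. Given $\Mt$ with $\|\Mt\|\le3/w$, the density of $z$ is therefore at most $\e^{CN}$. The volume of the face, and the Dirichlet integral of $\prod_iz_i^{-1/2}$ over it, are also at most $\e^{CN}$. There are at most $4^N$ faces. By Markov's inequality and $\sum_iz_i=2N$, there is thus $C_1$ such that whp all NE satisfy $\sum_i|\ln z_i|\le C_1N$.

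By the same density bound, it suffices to treat deterministic $S,T,z$ with this property. We must show that the probability that $J$ is semi-stable, $\|\Mt\|\le3/w$ and the conclusion fails is eventually below $\e^{-CN}$, uniformly and for every $C$. We argue along subsequences. We may assume that $N^{-1}\sum_{i\in\alpha}\delta_{z_i}$ converges weakly to a measure $\mu_\alpha$ on $(0,\infty)$, of mass $\phi_\alpha>0$, and that
\begin{equation}\label{hyp}
\PP\big(J\text{ is semi-stable},\ \|\Mt\|\le3/w\big)\ge\e^{-C_2N}.
\end{equation}
We will deduce that the limits $\phi_\alpha$ obey (\ref{may}), and that the determinant bound fails on this event with probability at most $\exp(-N^{3/2})$.

If $\Gamma=1$, then $J$ is similar to a symmetric matrix congruent to $\Mt-1$. Semi-stability means $1-\Mt\succeq0$, and then $\det(1-\Mt)\le1$ because $\Tr\Mt=0$. If (\ref{may}) fails, the Marchenko--Pastur law puts a positive fraction of the eigenvalues of $\Mt$ above $1$. By Gaussian concentration this holds with probability $1-\e^{-cN^2}$, contradicting (\ref{hyp}). For the rest of the section let $\Gamma<1$.

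\subsection{Small singular values}

For $\lambda\ge0$ put $Q(\lambda)=1+\lambda W-\Mt=W(\lambda-J)$, with singular values $\sigma_1(\lambda)\le\sigma_2(\lambda)\le\dots$. At a single $\lambda$, an exponentially small $\sigma_1$ is only exponentially unlikely. We therefore use many values of $\lambda$ at once. The one-point case of (\ref{core}) below is an overcrowding estimate of the kind found in \cite{Szarek}.

\begin{lemma}\label{lem:small}
There is $c_1$ with the following property. For all $C,\epsilon>0$ there is $K_0$ such that, for any $K_0$ fixed distinct positive values of $\lambda$ and large $N$, the probability that $\|\Mt\|\le3/w$ and
\begin{equation}\label{fail}
\sum_j\ln_+\big(N^{-c_1}/\sigma_j(\lambda)\big)>\epsilon N
\end{equation}
at all of these values is at most $\e^{-CN}$.
\end{lemma}

\begin{proof}
Fix distinct $\lambda_1,\dots,\lambda_K$, a large constant $c_K$, an integer $j\ge1$ and $s\le N^{-c_K}$. Let $\mathcal B$ be the event that $\|\Mt\|\le3/w$ and $\sigma_j(\lambda_l)\le s$ for all $l$. If $K>1$, include in $\mathcal B$ the gap condition $\sigma_j(\lambda_l)\le N^{-c_K}\sigma_{j+1}(\lambda_l)$ for all $l$. We first show that
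\begin{equation}\label{core}
\PP(\mathcal B)\le4\,(N^{c_K}s)^{Kj^2/2}.
\end{equation}

Work on $\mathcal B$. The diagonal blocks of $Q$ are at least $1$ and the off-diagonal blocks are bounded. Hence any $\rho$ with $|Q\rho|\le|\rho|/4$ or $|Q^T\rho|\le|\rho|/4$ has components of norm at least $c|\rho|$ in both $V_x$ and $V_y$. We call such vectors balanced.

Let $\mathcal L_l$ and $\mathcal R_l$ be spanned by the first $j$ left and right singular vectors of $Q(\lambda_l)$. Since $\|W^{-1}\|\le N$, we have $\|J\|\le CN$ and $|(\lambda_l-J)\rho_l|\le Ns|\rho_l|$ for $\rho_l\in\mathcal R_l$. Applying the polynomials $\prod_{l'\ne l}(\lambda_{l'}-J)$ to $\rho_1+\dots+\rho_K$ gives
\[
|\rho_1+\dots+\rho_K|\ge N^{-K}\max_l|\rho_l| .
\]
On the $Kj$-dimensional space $\bigoplus_l\mathcal R_l$, one of the projections onto $V_x,V_y$ has at least $Kj/2$ singular values of size at least $1/\sqrt2$. The two cases are symmetric, and at the cost of a factor $2$ we assume that it is the projection onto $V_y$.

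Let $E\subset V_x$ be the range of an independent Gaussian matrix with $j$ columns, and $P_E$ the projection onto $E$. A $j\times j$ standard Gaussian matrix has least singular value above $N^{-2}$ with probability $1-o(1)$. The vectors of $\mathcal L_l$ are balanced. So with conditional probability at least $1/2$ we have $|P_E\xi|\ge N^{-3}|\xi|$ for all $\xi\in\mathcal L_l$ and all $l$. Assume this too.

Choose a $j$-dimensional subspace $\mathcal R_l'$ of the kernel of $(1-P_E)Q(\lambda_l)$, and an orthonormal basis of it, as measurable functions of $E$ and $(1-P_E)\Mt$. For $\rho\in\mathcal R_l'$ the vector $Q(\lambda_l)\rho$ lies in $E=P_E\mathcal L_l$. Testing it against $\mathcal L_l$ gives
\begin{equation}\label{null}
|Q(\lambda_l)\rho|\le N^3\sigma_j(\lambda_l)|\rho| .
\end{equation}
Let $Y$ be the matrix whose columns are the $V_y$ components of the $Kj$ basis vectors. Then $Y$ has at least $Kj/2$ singular values above $N^{-K-1}$. For $K=1$ this holds because the vectors of $\mathcal R_1'$ are balanced. For $K>1$ it holds because (\ref{null}) and the gap condition put every unit vector of $\mathcal R_l'$ within $N^{3-c_K}$ of $\mathcal R_l$.

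Now condition only on $E$ and $(1-P_E)\Mt$. The map $P_E\Mt:V_y\to E$ is then a known matrix plus $w^{-1}\sqrt{(1-\Gamma^2)/N}$ times a standard Gaussian matrix $\mathcal G$. By (\ref{null}), $\mathcal GY$ must lie within $N^5s$ of a known matrix. If $Y$ has the above property, this confines at least $Kj^2/2$ independent standard Gaussians to intervals of length $N^{K+7}s$. This proves (\ref{core}).

Take $K=1$ and $C'=2C+4$. Outside an event of probability $o(\e^{-CN})$, we have $\sigma_j\ge N^{-c_1}\e^{-C'N/j^2}$ for all $j$ and at all $K_0$ points. Fix $j_0\ge8C'/\epsilon$. The terms $j\ge j_0$ then contribute at most $\epsilon N/4$ to (\ref{fail}). So (\ref{fail}) forces $\sigma_1\le\e^{-\epsilon N/2j_0}$, while $\sigma_{j_0}\ge N^{-c_1}\e^{-\epsilon N/8j_0}$. There is therefore a first $j<j_0$ with $\sigma_{j+1}/\sigma_j\ge\e^{\epsilon N/4j_0^2}$, and it has $\sigma_j\le\e^{-\epsilon N/4j_0}$. If $K_0=Kj_0$, then $K$ of the points share the same $j$. By (\ref{core}) this has probability at most $N^{O(1)}\e^{-K\epsilon N/8j_0}$, and we choose $K$ large.
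\end{proof}

\subsection{Self-consistency equations}

We use Girko's Hermitisation \cite{BC}. Let $\eta=N^{-1/10}$ and
\[
\mathcal X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad X=1+\lambda Z^{-1}-M .
\]
Let $2NF_N(\lambda)$ be the trace of $\ln|\mathcal X_{\rm free}-\ii\eta|$, unnormalised in the matrix indices. The Dyson equation is solved by one $2\times2$ block for each strategy, with diagonal entries $\ii\operatorname{Im}G_i$ and off-diagonal entries $\operatorname{Re}G_i$, provided that $v_\alpha\ge0$ and
\begin{equation}\label{dyson}
G_i=\frac1{1+\lambda/z_i-\Gamma\chi_{\alpha'}-\ii(\eta+v_{\alpha'})}\quad(i\in\alpha),\qquad
\chi_\alpha+\ii v_\alpha=\frac1{w^2N}\sum_{i\in\alpha}G_i .
\end{equation}
Differentiation gives $F_N'(\lambda)=N^{-1}\sum_i\operatorname{Re}G_i/z_i$.

We compare (\ref{dyson}) with its formal limit at $\eta=v=0$. Put
\[
G^0(z,\chi)=\sum_{j\ge0}(\Gamma\chi)^j\Big(\frac z{z+\lambda}\Big)^{j+1},\qquad
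T_\alpha(\chi)=w^{-2}\int G^0(z,\chi)\,\mu_\alpha(dz).
\]
Let $\chi^0_\alpha(\lambda)\in[0,\infty]$ be the increasing limit of the iteration $\chi_\alpha\leftarrow T_\alpha(\chi_{\alpha'})$, started at zero. Set
\[
g^0(\lambda)=\sum_\alpha\int\frac{G^0(z,\chi^0_{\alpha'})}z\,\mu_\alpha(dz),\qquad
P_\alpha(\lambda)=w^{-2}\int G^0(z,\chi^0_{\alpha'})^2\,\mu_\alpha(dz).
\]
All these functions are non-increasing in $\lambda$. Call $\lambda\ge0$ \emph{regular} if there are $\bar\chi_\alpha\ge0$ with $\Gamma\bar\chi_\alpha<1$ and $T_\alpha(\bar\chi_{\alpha'})<\bar\chi_\alpha$ for both $\alpha$. All large $\lambda$ are regular, and $P_\alpha\to0$ as $\lambda\to\infty$.

\begin{lemma}\label{lem:dyson}
Let $\lambda$ be regular. For large $N$ one has $v_\alpha\le C$ and $0\le F_N'\le2/\lambda$ on $[\lambda,\infty)$. If $\lambda>0$, then $F_N'(\lambda)\to g^0(\lambda)$ when $P_xP_y<1$, and $\limsup F_N'(\lambda)<g^0(\lambda)$ when $P_xP_y>1$.
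\end{lemma}

\begin{proof}
For large $N$ the map defined by (\ref{dyson}) preserves a box $0\le\chi_\alpha\le\bar\chi_\alpha$, $0\le v_\alpha\le C$. By Brouwer's theorem and uniqueness the solution lies in this box. This gives the first two bounds.

Any limit point $(\chi,v)$ satisfies $\chi_\alpha\le T_\alpha(\chi_{\alpha'})$. The function $T_x\circ T_y$ is convex, positive at $0$ and below the diagonal at $\bar\chi_x$. Hence $\chi^0_x$ is its only fixed point in $[0,\bar\chi_x]$, and $\chi_x\le\chi_x^0$. The same holds for $y$. It follows that the corresponding limit of $F_N'$ equals $g^0$ if $v=0$, in which case $\chi=\chi^0$, and is strictly smaller if $v\ne0$.

The imaginary part of (\ref{dyson}) reads $v_\alpha=(\eta+v_{\alpha'})(w^2N)^{-1}\sum_{i\in\alpha}|G_i|^2$. In the limit $v_\alpha\le P_\alpha v_{\alpha'}$, so $P_xP_y<1$ forces $v=0$. At finite $N$ the same identity shows that the product of the two normalised sums is below one. So $v\to0$ forces $P_xP_y\le1$.
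\end{proof}

We next relate $F_N$ to $Q$. For fixed regular $\lambda$, outside an event of probability $\exp(-cN^{8/5})$,
\begin{equation}\label{reg}
\frac1{2N}\sum_j\ln(\sigma_j^2+\eta^2)=F_N(\lambda)+o(1),\qquad
\sum_j\frac{\eta^2}{\sigma_j^2+\eta^2}\le CN^{9/10}.
\end{equation}
To see this, consider first the singular values of $X$. The mean of the second sum is controlled by (F2) and $v_\alpha\le C$. That of the first follows by integrating (F2) over $[\eta,\infty)$. Both sums are $O(1/\eta)$-Lipschitz functions of standard Gaussians, so deviations of size $N^{9/10}$ have the stated probability.

Passing from $X$ to its compression $Q$ changes the second sum by $O(1)$, by interlacing. It changes the first by $\ln|\det B|$, where $B$ is the compression of $R=(\mathcal X-\ii\eta)^{-1}$ to the four-dimensional space of blockwise constant vectors. Clearly $\|B\|\le1/\eta$. A unit vector $\xi$ in that space has $|\xi^*B\xi|\ge\eta|R\xi|^2$. It also has a coordinate $i$ with $z_i\ge1$ and $|\xi_i|\ge1/(2\sqrt N)$. Evaluating $\xi=(\mathcal X-\ii\eta)R\xi$ at this coordinate gives $|R\xi|\ge N^{-2}$, unless $\|M\|>N$, which has negligible probability. So $\ln|\det B|=O(\ln N)$, and (\ref{reg}) follows.

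\subsection{Proof of Proposition \ref{prop:may}}

If $J$ is semi-stable, then $g_N(\lambda)=N^{-1}\Tr(\lambda-J)^{-1}$ is holomorphic for $\operatorname{Re}\lambda>0$ and bounded by $2/\operatorname{Re}\lambda$. On the positive axis it is the derivative of $N^{-1}\ln|\det Q(\lambda)|$. We have
\[
0\le\tfrac12\ln(1+\eta^2/\sigma^2)\le\ln_+(N^{-c_1}/\sigma)+C\ln N\,\frac{\eta^2}{\sigma^2+\eta^2}.
\]
Apply Lemma \ref{lem:small} and (\ref{reg}) at points just above a given regular $\lambda$, and use the bounds on $g_N$ and $F_N'$ to return to $\lambda$. The exceptional events are less likely than the event in (\ref{hyp}). By a diagonal argument we can therefore choose one semi-stable sample for each $N$ such that
\[
N^{-1}\ln|\det Q(\lambda)|-F_N(\lambda)\to0\quad\text{for all regular rational }\lambda>0 .
\]
By Montel's theorem we may assume that $g_N\to g$, holomorphic in the right half-plane. Then $\int g=\lim\int F_N'$ over intervals with such end points.

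By Lemma \ref{lem:dyson}, $g=g^0$ almost everywhere near some large $\lambda_1$. On $(0,\lambda_1)$ the function $z/(z+\lambda)$ is a power series in $\lambda_1-\lambda$ with non-negative coefficients. By monotone convergence so is $g^0$, with the value $+\infty$ allowed. This series must be the Taylor series of $g$ at $\lambda_1$, whose radius of convergence is at least $\lambda_1$. Hence
\begin{equation}\label{cont}
g^0=g<\infty\quad\text{on }(0,\lambda_1).
\end{equation}
In particular $\Gamma\chi^0_{\alpha'}<1+\lambda/z$ for $\mu_\alpha$-almost all $z$. As $\lambda\downarrow0$, the $\chi^0_\alpha$ therefore increase to finite limits $\chi_\alpha^*$. (For $\Gamma=0$ this is immediate.) Monotone convergence gives
\begin{equation}\label{chistar}
w^2\chi^*_\alpha(1-\Gamma\chi^*_{\alpha'})=\phi_\alpha .
\end{equation}
So every $\lambda>0$ is regular, with $\bar\chi=\chi^*$.

If $P_xP_y>1$ at some $\lambda>0$, the same holds at all smaller values. Lemma \ref{lem:dyson} and Fatou's lemma then give $\int g<\int g^0$ on some interval, contradicting (\ref{cont}). So $P_xP_y\le1$ throughout. Letting $\lambda\downarrow0$ we obtain
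\begin{equation}\label{AT}
\omega:=w^2\chi_x^*\chi_y^*\le\sqrt{\phi_x\phi_y}.
\end{equation}
By (\ref{chistar}), $w^2=\phi_x\phi_y/\omega+\Gamma(\phi_x+\phi_y)+\Gamma^2\omega$. The right-hand side decreases in $\omega$ on the range (\ref{AT}), and (\ref{may}) follows.

It remains to bound the determinant. Neither $Q(0)$ nor $F_N(0)$ depends on $z$, so we may now put $z_i\equiv1$. At $\lambda=0$ the slope of $T_x\circ T_y$ at $\chi^*_x$ is $\Gamma^2P_xP_y<1$. Hence $\lambda=0$ is regular. For $\lambda>0$ we have $P_xP_y<1$, so $F_N'\to g^0\ge(\phi_x+\phi_y)/(1+\lambda)$. Since $F_N'\ge0$ and $\|\mathcal X_{\rm free}\|\le\lambda+C$,
\[
\limsup F_N(0)\le(\phi_x+\phi_y)\ln\frac{\lambda+C}{\lambda+1}\quad\text{for all }\lambda>0 .
\]
Thus $\limsup F_N(0)\le0$, and (\ref{reg}) at $\lambda=0$ completes the proof. \qed

\section{Annealed calculation of the number of stable equilibria}\label{sec:ann}

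We describe a NE by the order parameters $\phi_\alpha$, $m_\alpha=q_\alpha^{-1/2}$ and $t_\alpha=\kappa_\alpha m_{\alpha'}$. They satisfy $0<m_\alpha\le\sqrt{\phi_\alpha}\le1$. Put
\[
s_\alpha=wm_{\alpha'},\qquad w_\alpha=wm_{\alpha'}/m_\alpha,\qquad r_\alpha=t_\alpha m_\alpha .
\]
For a standard Gaussian $g$ with density $p$ and upper tail $H$, define the Cram\'er rate
\[
K_\alpha=\sup\Big\{\theta_0\phi_\alpha+\theta_1s_\alpha+\theta_2w_\alpha^2-\ln\E\exp\big[\theta_0\one_{g>t_\alpha}+\theta_1(g-t_\alpha)_++\theta_2(g-t_\alpha)_+^2\big]\Big\}.
\]
The supremum is over real $\theta_0,\theta_1$ and $\theta_2<1/2$. The function
\begin{equation}\label{Psi}
\Psi=\inf_{\beta\in\mathbb R^2}\Big[\frac12\sum_\alpha(r_\alpha+w_\alpha-\beta_\alpha)^2+\Gamma\beta_x\beta_y\Big]-K_x-K_y
\end{equation}
is upper semicontinuous in the order parameters.

\begin{proposition}\label{prop:ann}
Let $\Omega$ be a compact set of order parameters. The expected number of NE with parameters in $\Omega$ and $|\det(1-\Mt)|\le\e^{\epsilon N}$ is at most $\exp\{N[\max_\Omega\Psi+\epsilon+o(1)]\}$.
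\end{proposition}

\begin{proof}
For fixed $S,T$, apply the Kac--Rice formula \cite{AW} to the equations $a_{ST}y=wx+\kappa_x$ and $b_{TS}x=wy+\kappa_y$, with unknowns $(z,\kappa_x,\kappa_y)$. Their Jacobian is at most $N^{O(1)}w^{|S|+|T|}\e^{\epsilon N}$ for the NE being counted.

At fixed $z$ the fields $f=m_yay$ and $f'=m_xbx$ are standard Gaussian vectors. Their cross-covariance is $\Gamma\hat x\hat y^T$, where $\hat x=x/|x|$ and $\hat y=y/|y|$. The fields of the absent strategies are independent of each other and of $M$. They contribute the factors $(1-H(t_\alpha))^{(1-\phi_\alpha)N}$. On $S$ we need $f_i=t_x+s_xx_i$, so $\hat x\cdot f=\sqrt N(r_x+w_x)$, and similarly on $T$.

For a Gaussian vector $\xi$ with covariance $\mathcal C$, use $\frac12\xi^T\mathcal C^{-1}\xi\ge\theta\cdot\xi-\frac12\theta^T\mathcal C\theta$. Take $\theta$ equal to $\xi=(f_S,f'_T)$, with the components along $\hat x,\hat y$ replaced by $\sqrt N\beta_x,\sqrt N\beta_y$. The density of $\xi$ is then at most $N^{O(1)}\prod_Sp(f_i)\prod_Tp(f_j')$ times the exponential of $N$ times the bracket in (\ref{Psi}).

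For $\Gamma=1$ the covariance is singular. In that case we first add $g/N^2$ to all entries of $a_{ST}$, with one independent standard Gaussian $g$. If $g>0$, this preserves the NE and $\Mt$, and only raises $\kappa_x$ by $g/N$. It changes $\mathcal C$ by $O(1/N)$ and makes $\det\mathcal C\ge N^{-O(1)}$. Restricting to $0<g<1$, we obtain the same bound.

Now divide the range of $(m_\alpha,t_\alpha)$ into cells of side $1/N$ and freeze these parameters in each cell. Also thicken $\sum_ix_i=N$ to $N\le\sum_ix_i\le N+1$ by dilation, and do the same for $y$. These steps cost polynomial factors. The factor $s_x^{|S|}$, which comes from the Jacobian and the rescaling of the field, turns the integral over $x$ into one over $f_S$.

After summing over $S$ of a given size, this integral is at most the probability of the following event. The averages of $\one_{g>t_x}$, $(g-t_x)_+$ and $(g-t_x)_+^2$ over $N$ independent Gaussians equal $(\phi_x,s_x,w_x^2)+O(1/N)$. The same holds for $y$. Apply Chernoff's bound, and cover $\Omega$ by finitely many neighbourhoods on each of which one choice of $\beta$ and of the $\theta$'s suffices.
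\end{proof}

To make $\Psi$ explicit, let $h=p/H$, and let $d_\alpha$ be the relative entropy of the Bernoulli law with parameter $\phi_\alpha$ with respect to that with parameter $H(t_\alpha)$. In $K_\alpha$ take $\theta_1=t_\alpha-\phi_\alpha/s_\alpha$, let $\theta_2\uparrow1/2$ and optimise $\theta_0$. This gives
\[
K_\alpha\ge t_\alpha s_\alpha+\tfrac12w_\alpha^2-\phi_\alpha\ln\frac{\e\,h(t_\alpha)s_\alpha}{\phi_\alpha}+d_\alpha .
\]
Since $t_\alpha s_\alpha=r_\alpha w_\alpha$, we have for every $\beta$
\begin{equation}\label{explicit}
\Psi\le\frac12|r-\beta|^2+\Gamma\beta_x\beta_y+\sum_\alpha\Big[\phi_\alpha\ln\frac{\e\,h(t_\alpha)s_\alpha}{\phi_\alpha}-\beta_\alpha w_\alpha-d_\alpha\Big].
\end{equation}
We omit the index $\alpha$ in statements valid for both populations. Put $E=t_+\sqrt\phi$ and $\bar E=\sqrt{2\phi\ln(\e/\phi)}$, so that $r\le E$. From $d\ge\phi\ln(\phi/H)-\phi+H$ we get
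\begin{equation}\label{dbounds}
d\ge\tfrac12(E^2-\bar E^2)_+,\qquad H(t)\le2d+2\phi .
\end{equation}
With $\bar\phi=\sqrt{\phi_x\phi_y}$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{EE}
\bar E_x\bar E_y\le2\bar\phi\ln(\e/\bar\phi).
\end{equation}

\begin{lemma}\label{lem:psi}
Consider order parameters which obey (\ref{may}) and the bounds of Lemma \ref{lem:apriori}.
\begin{itemize}
\item[(a)] For each compact set of values $0<u<1/(2\sqrt2)$ there is $\Gamma_0>0$ such that $\Psi<0$ whenever $\Gamma\le\Gamma_0$.
\item[(b)] For each $0<\epsilon<1$ there is $u_0>0$ such that $\Psi<0$ whenever $u\le u_0$ and $\Gamma^2\ell\le1-\epsilon$.
\item[(c)] For fixed $\Gamma>0$ and small $u$, one has $\Psi\le2\gamma\bar\phi\ln(\e/\bar\phi)+C_\Gamma u^2\sqrt\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The choice $\beta_\alpha=r_\alpha+w_\alpha$ gives $\Psi\le C\Gamma-K_x-K_y$. By compactness it suffices to exclude $K_x=K_y=0$ when $\bar\phi\le w^2<1/2$. Let $g_0=H$ and $g_j(t)=\E(g-t)_+^j$. If both rates vanish, then $(\phi,s,w_\alpha^2)=(g_0,g_1,g_2)$ at $t_\alpha$. The quantity $s_\alpha^2/w_\alpha=wm_xm_y$ is the same for both populations. The function $g_1^2/\sqrt{g_2}$ has logarithmic derivative $g_1/g_2-2g_0/g_1<0$. Hence $t_x=t_y=t$ and $g_0\le w^2=g_2$. As $g_2=g_0-tg_1$, this gives $t\le0$ and $w^2\ge1/2$, a contradiction.

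(b) Suppose that $\Psi\ge0$ along a sequence with $u\to0$ and $\Gamma^2\ell\le1-\epsilon$. We may assume $\phi_y\le\phi_x$, so that $\phi_y\le w^2$ and $s_x\le w^2$. Put $t_0^2=2\ln(\e/w^2)<4\ell$. Then $\Gamma t_0\le2\sqrt{1-\epsilon}$. Take $\beta_\alpha=r_\alpha+w$ in (\ref{explicit}) and use $w_x+w_y\ge2w$. We find
\begin{equation}\label{b1}
w^2+I_x+I_y\le\Gamma(r_x+w)(r_y+w),\qquad I=ts-\phi\ln\frac{\e\,hs}\phi+d .
\end{equation}

We first show that $t\to\infty$ in both populations. The right-hand side of (\ref{b1}) is at most $w^2+\frac14\sum\phi t^2$. Using $s\le w$ and $hH=p$, we obtain
\[
\sum_\alpha\Big[\phi\ln\frac{\phi^2}{\e^2w}+\frac{\phi t^2}4-(1-\phi)\ln(1-H(t))-w(-t)_+\Big]\le0 .
\]
The first term in each bracket is at least $-C\sqrt w$. The sum of the others is non-negative for $t\ge0$, and at least $(1-\phi)\ln2-w^2$ for $t\le0$. Hence $\phi\to0$ and $t\to\infty$.

Put $\vartheta=ts/\phi$ and $\psi(\vartheta)=\vartheta-1-\ln\vartheta$. Since $h(t)\le t+1/t$, we have $I\ge\phi\psi(\vartheta)+d-\phi/t^2$. Here $\phi_y/t_y^2=o(w^2)$. The term $\phi_x/t_x^2$ is $o(\phi_x\psi(\vartheta_x))$ if $\vartheta_x\le1/2$, and at most $2w^2/t_x$ otherwise. Thus
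\begin{equation}\label{b2}
(1-o(1))\,\cK\le\Gamma(r_x+w)(r_y+w),\qquad \cK=w^2+\sum_\alpha[\phi\psi(\vartheta)+d].
\end{equation}

By (\ref{dbounds}), $r+w\le\bar E+3\sqrt\cK$. Also $\bar E_x\bar E_y\le w^2t_0^2$ and $\bar E\le t_0\sqrt{\phi_x+w^2}$. So (\ref{b2}) gives $\cK\le C(w^2t_0+\phi_x)$. If $\phi_x/(w^2t_0)\to\infty$ along a subsequence, then $t_x\le t_0+C$ by (\ref{dbounds}). In that case $\vartheta_x\to0$ and $\cK/\phi_x\to\infty$, which is impossible. So $\phi_x$ and $\cK$ are $O(w^2t_0)$. The two inequalities (\ref{dbounds}), together with $m\le\sqrt\phi$ and $2\phi\ln_+(w^2/\phi)\le w^2$, now yield
\begin{equation}\label{b3}
t\ge(1-o(1))t_0,\qquad r+w\le t_0m+4\sqrt\cK .
\end{equation}

Since $\vartheta\le2\psi(\vartheta)+2$, we have $t_ywm_x=\phi_y\vartheta_y\le2\cK$. Hence $r_x+w\le7\cK/w$. As $\Gamma\sqrt\cK=o(w)$, the bounds (\ref{b2}) and (\ref{b3}) force $m_y\ge cw$. Both $\phi_x$ and $\phi_y$ are therefore of order $w^2$. Using $\psi(\vartheta)\ge(1-\epsilon')\vartheta-C_{\epsilon'}$ for arbitrary $\epsilon'>0$, we get
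\[
\cK\ge(1-o(1))\,t_0w(m_x+m_y)\ge ct_0w^2 .
\]
When (\ref{b3}) is inserted in (\ref{b2}), the terms containing $\sqrt\cK$ are now $o(\cK)$. Since $m_xm_y\le w^2$, what remains is
\[
(1-o(1))\,t_0w(m_x+m_y)\le\Gamma t_0^2m_xm_y\le\tfrac12\Gamma t_0^2w(m_x+m_y).
\]
This contradicts $\Gamma t_0\le2\sqrt{1-\epsilon}$.

(c) By (\ref{may}), both $\phi$ and $s$ are $O(u^2)$. Using $h\le1+t_+$ and $\ln(\e\xi)\le2\sqrt\xi$, the logarithmic term in (\ref{explicit}) is at most $Cu(u+E)$. If some $t_\alpha\le0$, take $\beta=r_+$ componentwise, so that $\beta_x\beta_y=0$. A population with $t\le0$ has $d\ge(1-\phi)(t^2/2+\ln2)-o(1)$, and contributes less than $-\frac12\ln2$. A population with $t>0$ contributes at most $o(1)$, by (\ref{dbounds}). So $\Psi<0$ in this case.

Let both $t_\alpha>0$, and put $R(r)=\min_{\beta\ge0}[\frac12|r-\beta|^2+\Gamma\beta_x\beta_y]$. Then $R(r)\le\gamma r_xr_y$. If $r_y\le\Gamma r_x$ this follows from $\beta=(r_x,0)$, and the case $r_x\le\Gamma r_y$ is symmetric. Otherwise the unconstrained minimiser is non-negative, and the minimum is $(2\Gamma r_xr_y-\Gamma^2|r|^2)/(2-2\Gamma^2)\le\gamma r_xr_y$. By (\ref{explicit}),
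\[
\Psi\le R(r)-d_x-d_y+Cu(u+E_x+E_y).
\]
Since $R(r)\le\frac14(E_x^2+E_y^2)$, (\ref{dbounds}) shows that $\Psi<0$ unless both $E_\alpha$ are $O(u\sqrt\ell)$. Finally, $R(r)-\frac12|r|^2$ is non-increasing in each argument. With $r'=\min(r,\bar E)$, (\ref{dbounds}) therefore gives
\[
R(r)-d_x-d_y\le R(r')\le\gamma\bar E_x\bar E_y .
\]
Now apply (\ref{EE}).
\end{proof}

\section{Quenched calculation: second moment analysis}\label{sec:quenched}

We construct stable NE from subgames in which both populations receive unusually large payoffs. The counting resembles that of large-average submatrices \cite{BDN}. Boosting a second moment bound by concentration goes back to Frieze \cite{Frieze}, and a related strategy has been used for approximately stable spin configurations \cite{MSS}. Here we must also turn approximate equilibria into exact and stable ones, at any diversity below May's bound.

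Fix $0<\epsilon<1/2$ and put
\[
\phi=(1-\epsilon)^2\phi_M,\quad L=\ln\frac1\phi,\quad t=\sqrt{2L},\quad
\tau=t+2\epsilon+\frac{1+\Gamma}{1-\epsilon},\quad \Sigma=t^2-\frac{\tau^2}{1+\Gamma}.
\]
Constants in this section depend only on $\epsilon$. We take $u$ small in terms of $\epsilon$, so that $L$ is large, and then let $N\to\infty$.

\begin{proposition}\label{prop:lower}
If $u\le u_0(\epsilon)$ and $\Sigma\ge\epsilon t$, then whp there are at least $\exp[N\phi(\Sigma-C\ln L)]$ stable NE.
\end{proposition}

\subsection{Typical blocks}

Write $\sqrt Na=c_+G^++c_-G^-$ and $\sqrt Nb^T=c_+G^+-c_-G^-$, with $c_\pm=\sqrt{(1\pm\Gamma)/2}$. Here $G=(G^+,G^-)$ is a standard Gaussian vector. From now on $M=M(G)$ is the matrix (\ref{M}) on all $2N$ strategies, and $M_I$ is its principal submatrix on a set $I$. Let $k=\lfloor\phi N\rfloor$ and $\delta=\sqrt{k/N}/w$. Then $\delta\to(1-\epsilon)/(1+\Gamma)$ and $\|M(G)\|\le|G|/\sqrt k$.

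A \emph{block} is a set $U=S\cup T$ with $k$ strategies from each population. Let $\mathcal E_U$ be the space of those $G$ for which both $G^\pm$ have the form $f\one_T^T+\one_Sg^T$, with $f,g$ supported on $S,T$. It has dimension $4k-2$. The projection $P_U$ onto it records the row and column sums within the block.

A complex diagonal matrix $D$ is \emph{admissible} if it is supported on $U\cup I$ for some $I\subset U^c$ with $|I|\le kL^{-4}$, if $|D_i-\frac12|\le\frac12$ for all $i$, and if
\[
|D\one-d\one_U|\le|d|\sqrt k\,L^{-2}\quad\text{for some complex $d$ with }0<|d|\le1 .
\]
On each population put $\Dt=D-D\one\one^TD/(\one^TD\one)$. Then $v=\Dt f$ is the unique vector of the form $D(f-\kappa)$, with $\kappa$ constant on each population, which sums to zero on each population. Since $\operatorname{Re}(1/D_i)\ge1$ where $D_i\ne0$, we have $|v|^2\le\operatorname{Re}(v^*f)$. So $\|\Dt\|\le1$.

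We call $G$ \emph{typical} for $U$ if the following hold:
\begin{itemize}
\item[(i)] $|P_UG|\le3\sqrt k$ and $\sum_{i\notin U}\big((M\one_U)_i-\delta(t+\epsilon)\big)_+^2\le kL^{-8}$.
\item[(ii)] $\|M_{U\cup I}\|\le C\sqrt{L(1+|I|/k)}$ for all $I\subset U^c$.
\item[(iii)] $|v|\le C|v-\Dt M_{U\cup I}v|$ for all admissible $D$, with associated set $I$, and all $v\in\mathbb C^{U\cup I}$.
\end{itemize}

\begin{lemma}\label{lem:typ}
For a fixed block, $G$ is typical whp.
\end{lemma}

\begin{proof}
Property (i) follows from the law of large numbers, since $\E(g-t-\epsilon)_+^2\le\phi\,\e^{-\epsilon t}$. Property (ii) follows from the Gaussian norm estimate, since there are at most $\e^{CL(k+j)}$ sets $I$ of size $j$.

For (iii), first fix $D$ and $I$, and write $M_{U\cup I}=\sum_jg_jA_j$. We use a Fock space factorisation in the spirit of Lehner \cite{Lehner}. Represent the semicircular elements as $l_j+l_j^*$, with $l_i^*l_j=\delta_{ij}$. Then $M_{\rm free}=B_++B_-$, where $B_+=\sum A_j\otimes l_j$ and $B_-=\sum A_j\otimes l_j^*$. From $B_+^*B_+=\sum A_j^TA_j$ and $B_-B_-^*=\sum A_jA_j^T$ we get
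\[
\|B_\pm\|\le\delta':=\delta\sqrt{1+L^{-4}}\le\frac{1-\epsilon/2}{1+\Gamma}.
\]
For a block diagonal matrix $Y=\operatorname{diag}(Y_x,Y_y)$,
\[
B_-YB_+=\mathcal S[Y]:=\frac{\Gamma\delta^2}k\operatorname{diag}(\Tr Y_y,\Tr Y_x).
\]
If $\|Y\|\le1+\Gamma$, then $\|\mathcal S[Y]\|\le\gamma$. So $Y\mapsto(1-\Dt\mathcal S[Y])^{-1}\Dt$ maps this ball to itself and has a fixed point. For this $Y$,
\[
1-\Dt M_{\rm free}=(1-\Dt\mathcal S[Y])(1-YB_-)(1-YB_+).
\]
The inverse therefore has norm at most $8/\epsilon^2$. By (F1), applied to the Hermitisation, the least singular value of $1-\Dt M_{U\cup I}$ is at least $\epsilon^2/16$ with probability $1-\e^{-ck}$.

An admissible $D$ has at most $kL^{-2}$ entries in $U$ further than $1/L$ from $d$. Also $\Dt$ is within $CL^{-2}$ of $D-d(\one_S\one_S^T+\one_T\one_T^T)/k$. So $\Dt$ is determined to within $C/L$ by $I$, the positions of these entries, and the values of $d$, of these entries and of $D$ on $I$, each rounded to precision $1/L$. There are at most $\e^{k/L}$ such data. Take a union bound over one representative of each, and use (ii) to absorb the error.
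\end{proof}

\subsection{From blocks to stable equilibria}

Let $\mu_U\in\mathcal E_U$ have components $G^+=\tau\one_S\one_T^T/(c_+\sqrt k)$ and $G^-=0$. Then $|\mu_U|^2=2k\tau^2/(1+\Gamma)$. Call $U$ \emph{good} for $G$ if
\begin{equation}\label{good}
|P_UG-\mu_U|\le L^{-10}\sqrt k
\end{equation}
and $G-G^0\in\mathcal E_U$ for some $G^0$ which is typical for $U$. The second condition is independent of the first, and holds whp by Lemma \ref{lem:typ}.

\begin{lemma}\label{lem:exact}
Suppose that $U$ is good for $G'$ and $|G-G'|\le L^{-4}\sqrt k$. Then the game $G$ has a stable NE whose support differs from $U$ in at most $kL^{-4}$ places.
\end{lemma}

\begin{proof}
Up to an error of norm $L^{-4}$, the matrix $M=M(G)$ is $M(G^0)$ plus four terms of rank one and norm $O(\sqrt L)$. Each of these has $\one_S$ or $\one_T$ as its left or right factor. In particular (ii) holds for $M$. We claim that, for admissible $D$,
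\begin{equation}\label{apriori}
v=\Dt(Mv+f)\quad\Longrightarrow\quad|v|\le C|f| .
\end{equation}
Indeed $v$ sums to zero on each population, so $|\one_S^Tv|,|\one_T^Tv|\le\sqrt{|I|}\,|v|$. Also $\Dt$ annihilates constants, so $|\Dt\one_S|,|\Dt\one_T|\le\sqrt{|I|}$. The terms of rank one thus contribute $O(L^{-3/2})|v|$, and (\ref{apriori}) follows from (iii).

Rescale the concentrations so that each population sums to $k$. Then (\ref{NE}) becomes $z=(Mz-\kappa)_+$. Let $\kappa^0=\delta\tau-1=\delta(t+2\epsilon)+o(1)$. By (\ref{good}) and (i), there is $f$ with $|f|\le CL^{-4}\sqrt k$ such that $M\one_U+f-\kappa^0$ equals $1$ on $U$ and is at most $-\epsilon/5$ elsewhere. For $0\le s\le1$ consider the equations
\begin{equation}\label{hom}
z=(Mz+sf-\kappa)_+,\qquad \sum_{i\in\alpha}z_i=k\quad(\alpha=x,y),
\end{equation}
for $(z,\kappa)\in\mathbb R^{2N+2}$. Put $v=z-\one_U$, and restrict to the domain $|v|\le L^{-3}\sqrt k$, $|\kappa_\alpha-\kappa^0|\le L^{-3}$.

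Take a solution, and let $I$ be its support outside $U$. On $I$ we have $|(Mv)_i|+|f_i|\ge\epsilon/10$. By (ii), $|I|\le CL^{-5}(k+|I|)$, so $|I|\le CL^{-5}k$. At most $L^{-6}k$ coordinates in $U$ vanish. Subtracting the solution $(\one_U,\kappa^0)$ at $s=1$ gives
\[
v=D\big[Mv-(1-s)f-(\kappa-\kappa^0)\big].
\]
Here the $D_i\in[0,1]$ are difference quotients of the positive part. They equal $1$ where $i\in U$ and $z_i>0$, and $0$ outside $U\cup I$. So $D$ is admissible with $d=1$, and (\ref{apriori}) gives $|v|\le C(1-s)L^{-4}\sqrt k$. The coordinates with $D_i=1$ then give $|\kappa_\alpha-\kappa^0|\le C(1-s)L^{-7/2}$.

Hence (\ref{hom}) has no solution on the boundary of the domain. At $s=1$ it has exactly one solution in the domain, and the equations are affine near it. The Brouwer degree is therefore $\pm1$, and there is a solution $z$ at $s=0$. It is a NE, with support as stated.

Suppose that $J\xi=\lambda\xi$ at this NE, with $\operatorname{Re}\lambda\ge0$. Then $\xi=\Dt M\xi$, where $D_i=z_i/(z_i+\lambda)$ on the support and $D_i=0$ elsewhere. With $d=1/(1+\lambda)$ we have $|D_i-d|\le|d|\,|z_i-1|$ for all $i$. So $|D\one-d\one_U|\le|d|(|v|+2\sqrt{|I|})$, and $D$ is admissible. By (\ref{apriori}), $\xi=0$.
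\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

Let $\mathcal Z$ be the number of good blocks, and $A_U$ the event (\ref{good}). Let $p_0$ be $(2\pi)^{-(2k-1)}$ times the volume of the ball in (\ref{good}), so that $L^{-Ck}\le p_0\le1$. Write $\nu=L^{-19/2}$. Then
\[
\PP(A_U)\ge p_0\exp\big(-\tfrac12|\mu_U|^2-C\nu k\big).
\]
There are at least $\e^{2kL}$ blocks, so $\E\mathcal Z\ge\exp[k(\Sigma-C\ln L)]$.

Consider two blocks sharing $\rho_xk$ and $\rho_yk$ strategies, and put $\rho=\rho_x+\rho_y$ and $r=\rho_x\rho_y$. Then $\mu_U\cdot\mu_{U'}=r|\mu_U|^2$. Let $\PP'$ be the Gaussian law shifted to the mean $(\mu_U+\mu_{U'})/(1+r)$. Bounding $d\PP/d\PP'$ on the event gives
\[
\PP(A_U\cap A_{U'})\le\exp\Big(-\frac{|\mu_U|^2}{1+r}+C\nu k\Big)\,\PP'(A_U\cap A_{U'}).
\]
Split the elements of $\mathcal E_U$ and $\mathcal E_{U'}$ orthogonally into a part of type $f\one_T^T$ and a part of type $\one_Sg^T$. The four normalised inner products between these parts are bounded by $\rho_y$, $\rho_x$, $\sqrt r$ and $\sqrt r$. Hence $\|P_UP_{U'}\|\le\rho$. If $\rho\le1/2$, the maximum of the joint density gives $\PP'(A_U\cap A_{U'})\le p_0^2(1-\rho^2)^{-2k}$. Otherwise we bound this probability by one. In both cases it is at most $p_0^2L^{Ck\rho}$.

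We have $r/(1+r)\le\rho/4$, and the assumption $\Sigma\ge\epsilon t$ says that $|\mu_U|^2\le2k(2L-\epsilon t)$. Therefore
\[
\frac{\PP(A_U\cap A_{U'})}{\PP(A_U)^2}\le\e^{C\nu k+\theta k\rho},\qquad \theta=L-\frac{\epsilon t}2+C\ln L .
\]
For a uniformly chosen $U'$, the variables $k\rho_x$ and $k\rho_y$ are independent and hypergeometric. By Hoeffding's comparison with the binomial law, each has exponential moment at most $(1+\phi\e^\theta)^k$. Since $\phi\e^\theta=L^C\e^{-\epsilon t/2}\le\nu$, we conclude that $\E\mathcal Z^2\le\e^{C\nu k}(\E\mathcal Z)^2$.

By the Paley--Zygmund inequality, $\mathcal Z\ge\frac12\E\mathcal Z$ with probability at least $\frac14\e^{-C\nu k}$. By Gaussian concentration, whp $G$ lies within $L^{-4}\sqrt k$ of some $G'$ with this property. Lemma \ref{lem:exact} assigns a stable NE of $G$ to each good block of $G'$. A given support is within $kL^{-4}$ places of at most $\e^k$ blocks, and the proposition follows. \qed

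\section{Results}\label{sec:results}

We can now state the results. The first holds at every co-operation pressure.

\begin{theorem}[May's bound]\label{thm:may}
Let $0\le\Gamma\le1$, $u>0$ and $\epsilon>0$. Whp every semi-stable NE satisfies
\[
\big(\sqrt{\phi_x}+\Gamma\sqrt{\phi_y}\big)\big(\sqrt{\phi_y}+\Gamma\sqrt{\phi_x}\big)\le4u^2+\epsilon .
\]
On this event, for almost every initial condition, the trajectory of (\ref{RE}) either does not converge or converges to a NE obeying this bound.
\end{theorem}

\begin{proof}
The inequality is that of Proposition \ref{prop:may}. The limit of an interior trajectory is a NE \cite{HS}, and there are finitely many NE. By the centre-stable manifold theorem \cite{Shub}, a NE with an eigenvalue of positive real part attracts only a set of Lebesgue measure zero.
\end{proof}

Condition (\ref{AT}) is the stability criterion obtained in \cite{Galla} for the unique fixed point of the ergodic phase. Theorem \ref{thm:may} shows that it constrains all semi-stable equilibria in the non-ergodic phase as well. For the diversity parameter $q^{-1}$ studied there, it gives $(q_xq_y)^{-1/2}\le\frac12(u/u_c)^2+o(1)$.

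\begin{theorem}[Re-entrant stability]\label{thm:phase}
For every $0<\epsilon<1/4$ there is $\Gamma_0>0$ such that the following holds for $0<\Gamma\le\Gamma_0$.
\begin{itemize}
\item[(a)] If $\e^{-(1-\epsilon)/\Gamma^2}\le u\le u_c(\Gamma)-\epsilon$, then whp no NE is semi-stable, and the trajectory of (\ref{RE}) fails to converge for almost every initial condition.
\item[(b)] If $0<u\le\e^{-(1+\epsilon)/\Gamma^2}$, then whp there are at least $\e^{cN}$ stable NE, for some $c=c(u,\Gamma)>0$.
\end{itemize}
For $\Gamma=0$ the conclusion of (a) holds for all $0<u<u_c(0)$.
\end{theorem}

\begin{proof}
(a) Use Lemma \ref{lem:psi}(b) for $u\le u_0$, and Lemma \ref{lem:psi}(a) on $[u_0,u_c(0)-\epsilon/2]$. For small $\Gamma_0$ these cover the stated range, and they also cover $\Gamma=0$. So $\Psi<0$ on the compact set defined by (\ref{may}) and Lemma \ref{lem:apriori}. By upper semicontinuity, $\max\Psi$ stays negative when (\ref{may}) is slightly relaxed. Propositions \ref{prop:may} and \ref{prop:ann} and Markov's inequality exclude semi-stable NE. Non-convergence follows as in Theorem \ref{thm:may}.

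(b) Apply Proposition \ref{prop:lower} with a parameter $\epsilon'$ much smaller than $\epsilon$. We have $t^2=4\ell+O(1)$ and
\begin{equation}\label{Sigma}
\Sigma=\gamma t^2-(2+O(\epsilon'))\,t-O(1).
\end{equation}
Here $\gamma t\ge2\sqrt{1+\epsilon}-o(1)$ as $\Gamma_0\to0$. So $\Sigma\ge\epsilon't$, which exceeds $2C\ln L$ when $\Gamma_0$ is small.
\end{proof}

\begin{theorem}[Entropy of stable equilibria]\label{thm:entropy}
Let $\mathcal N_{\rm st}$ and $\mathcal N_{\rm semi}$ be the numbers of stable and semi-stable NE, and put
\[
S_{\rm st}=\frac{16\,\Gamma}{(1+\Gamma)^3}\,u^2\ln\frac1u .
\]
For every $0<\Gamma\le1$ and $\epsilon>0$ there is $u_0>0$ such that, for $0<u\le u_0$, whp
\[
(1-\epsilon)S_{\rm st}\le\frac1N\ln\mathcal N_{\rm st}\le\frac1N\ln\mathcal N_{\rm semi}\le(1+\epsilon)S_{\rm st}.
\]
Moreover, whp all but an exponentially small fraction of the stable NE have $|\phi_\alpha/\phi_M-1|\le\epsilon$ in both populations.
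\end{theorem}

\begin{proof}
Note that $S_{\rm st}=4\gamma\phi_M\ell$. The lower bound follows from Proposition \ref{prop:lower} and (\ref{Sigma}). The upper bound follows from Propositions \ref{prop:may} and \ref{prop:ann} as in the previous proof, now with Lemma \ref{lem:psi}(c) and $\bar\phi\le\phi_M$.

The same argument bounds the entropy of semi-stable NE with $\bar\phi\le(1-\epsilon')\phi_M$ by $(1-\epsilon'/2)S_{\rm st}$, for small $u$. These are an exponentially small fraction, by the lower bound with $\epsilon'/4$ in place of $\epsilon$. The left-hand side of (\ref{may}) equals $(1+\Gamma)^2\bar\phi+\Gamma(\sqrt{\phi_x}-\sqrt{\phi_y})^2$. So the remaining NE have $\phi_\alpha/\phi_M=1+O(\sqrt{\epsilon'})$, and we take $\epsilon'$ small.
\end{proof}

The prefactor in $S_{\rm st}$ reflects two competing effects. Stronger correlation makes mutually favourable subgames more common, which gives the factor $\Gamma/(1+\Gamma)$. It also reduces the size of a stable community, which gives $(1+\Gamma)^{-2}$. The prefactor equals $2$ at $\Gamma=1$ and has its maximum $64/27$ at $\Gamma=1/2$. For each $\Gamma$ with $\sqrt5-2<\Gamma<1$ and sufficiently small $u$, a typical game therefore has exponentially more stable equilibria than a typical fully symmetric game at the same pressure.

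\section{Summary and concluding remarks}

The region below $u_c$ is not a single phase. At weak positive correlation, lowering the co-operation pressure first leads to a phase in which every NE is unstable. Stable equilibria then return, in exponential numbers, at $u=\exp[-(1+o(1))/\Gamma^2]$. For every $0\le\Gamma\le1$ the diversity of all stable equilibria is limited by May's bound. For $\Gamma>0$ and low pressure most of them nearly saturate it, and Theorem \ref{thm:entropy} gives their number to leading exponential order.

Several questions remain. We have located the second transition only as $\Gamma\to0$, and have not treated the immediate neighbourhood of $u_c$ for $\Gamma>0$. The entropy is determined only as $u\to0$, and we have not shown that $N^{-1}\ln\mathcal N_{\rm st}$ converges at fixed $u$. Negative correlations and unequal pressures are not covered. Finally, our results say nothing about basins of attraction. The stable equilibria at low pressure may well coexist with the volatile motion seen in simulations, and it would be interesting to know on which time scale a typical trajectory finds one of them, if it does.

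\end{document}
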